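# Between the Two Lee Ambiguity Sets: Exact Limits of Distribution-Free Prediction with Many Covariate Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under randomized treatment and monotone sample selection, the treated outcomes of always-selected units have two sharp identification regions. One ignores how selection varies with covariates, and the other uses the full observed distribution. This paper asks which of them limits a finite-sample, distribution-free procedure when the covariate takes $K=n^\gamma$ unstructured values. In general, neither does. The two regions are the ends of an infinite hierarchy whose $k$th member is identified by groups of at most $k$ units sharing a covariate value. For $k\ge3$ and $(k+1)/k<\gamma<k/(k-1)$, no valid procedure improves on the $k$th member. A single procedure, valid for every population and not given $K$, attains this limit for equally likely cells and comes within one step of it for arbitrary bounded cell sizes. It attains the full-information limit when $\gamma\le1$. Pairs contribute nothing: for $\gamma>3/2$ the conformalized Lee cutoff is optimal, although repeated covariate values remain abundant until $\gamma=2$. The same hierarchy governs the length of prediction sets and confidence intervals for Lee bounds.

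## 1 Introduction

Covariates reduce the ambiguity created by sample selection, because the trimming argument of D. S. Lee (2009) can be applied within each covariate cell. A finer covariate gives a weakly smaller identification region. It also leaves fewer observations in each cell.

J. H. Lee (2026) derives two sharp regions for the treated outcomes of always-selected units. The reduced-information set $\mathcal Q(P,\pi)$ uses the treated-selected distribution $P$ and the overall always-selected share $\pi$. It leads to a conformal cutoff at the $(1-\alpha\pi)$ score quantile. The set $\mathcal Q_{\rm full}$ uses the share within every cell. That paper proves its cutoff minimax over the first set and suggests that the second could give shorter prediction sets.

This paper asks what lies between the two. With $n$ observations and $K$ cells, which distributions must a valid procedure protect against? One might expect the answer to switch from $\mathcal Q_{\rm full}$ to $\mathcal Q(P,\pi)$ once $K$ is much larger than $n$, since almost every unit is then alone in its cell. This expectation is wrong. The rare cells sampled several times can certify that cells differ, without revealing which cell is of which kind.

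The first main result is a hierarchy of ambiguity sets,
$$
\mathcal Q(P,\pi)=\mathcal Q_1\supseteq\mathcal Q_2\supseteq\mathcal Q_3\supseteq\cdots\supseteq\mathcal Q_\infty ,
$$
where $\mathcal Q_\infty$ consists of the outcome marginals of $\mathcal Q_{\rm full}$. The set $\mathcal Q_k$ uses the frequencies of groups of at most $k$ units from a common cell. Its worst-case values converge to those of $\mathcal Q_\infty$, and the worst-case values of $\mathcal Q_2$ equal those of $\mathcal Q_1$.

The second main result is a converse. When $K=n^{\gamma+o(1)}$, no distribution-free procedure improves on the following set.

| $\gamma$ | $>\frac32$ | $(\frac43,\frac32)$ | $(\frac54,\frac43)$ | $(\frac{k+1}{k},\frac{k}{k-1})$ | $\le1$ |
|---|---|---|---|---|---|
| Limit | $\mathcal Q(P,\pi)$ | $\mathcal Q_3$ | $\mathcal Q_4$ | $\mathcal Q_k$ | $\mathcal Q_\infty$ |

The converse holds separately for each distribution of cell characteristics. For $\gamma>1$, it also covers randomized prediction sets that depend on the covariate in any way.

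The third main result is a procedure with finite-sample coverage for every population that adapts to the correct column. It always attains the two outer columns. It attains all the others when cells are equally likely, and more generally under Condition 1 below. Without that condition, it loses at most one step.

Section 2 constructs the hierarchy. Section 3 gives the procedure and its optimality. Section 4 solves two examples, one of them in closed form at every step. Proofs are in the appendix.

### 1.1 Related Work

**Covariate-assisted Lee bounds.** Semenova (2025) estimates sharp Lee bounds when the relevant conditional distributions can be learned. Ji, Lei and Spector (2023) use duality to remain valid under an arbitrary working model and sharp under a consistent one. Both obtain their gains by learning cell-specific quantities, which is impossible in our design when $\gamma>1$. Ferman, Siqueira and Possebom (2026) respond to small strata by using one global trimming share. We show that covariates can tighten inference for $1<\gamma<3/2$ and determine by how much.

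**Inference with many discrete covariate values.** Barber (2020) shows that distribution-free confidence intervals for a regression function cannot shrink when the covariate is nonatomic. Y. Lee and Barber (2021) show that they can shrink when $K\ll n^2$, given accurate guesses of the support and the regression function. Zeng et al. (2024) study average treatment effects under unconfoundedness and find thresholds near $K=n$ in general and $K=n^2$ under effect homogeneity. These results concern whether an error vanishes, and at what rate. We compute its nonvanishing limit.

Hierarchies indexed by group size also have precedents. S. Lee and Weidner (2021) interpolate between Manski bounds and inverse probability weighting by pooling a bounded number of units. Tian, Kong and Valiant (2017) and Hernández (2026) use the fact that a bounded number of observations per cell identifies finitely many moments of the cell parameters. In our problem, the informative cells contain a vanishing share of the sample. The procedure must establish from the data that they represent the other cells.

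**Distribution testing.** Lower bounds from Poissonization and moment matching, and the associated exponents $1-1/k$, come from Raskhodnikova et al. (2009) and Valiant (2011). Batu and Canonne (2017) showed that triples are needed to test uniformity on an unknown support, and the same mechanism removes our second step. Our variance bound for tie counts follows the method of Acharya et al. (2017). The contribution here is the hierarchy of Lee ambiguity sets, together with a converse and a finite-sample procedure that agree on its exact values.

## 2 Setup, Cell Profiles, and Predictive Target

The vectors $(X_i,Y_i(0),Y_i(1),S_i(0),S_i(1))$ are independent and identically distributed. Outcomes lie in a known Borel set $\mathcal Y\subseteq\mathbb R$. We take $X\in[0,1]$, which covers $\mathbb R^d$ by Borel isomorphism. With $S=S(D)$ and $Y=Y(D)$, we observe $X_i$ and $O_i=(D_i,S_i,S_iY_i)\in\mathcal O$ for $i\le n$. Let $p_d=\Pr\{S(d)=1\}$.

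**Assumption 1 (Random assignment).** The $D_i$ are independent Bernoulli variables with known mean $\rho\in(0,1)$, independent of the covariates and potential variables.

**Assumption 2 (Monotone selection and positivity).** $S(1)\ge S(0)$ almost surely, and $p_0>0$.

A *population* is any distribution satisfying Assumption 2. Let $\pi=p_0/p_1$. Let $P$ and $Q_0$ be the distributions of $Y(1)$ given $S(1)=1$ and given $S(0)=1$, respectively. For outcome marginals, the Lee ambiguity set is $\mathcal Q(P,\pi)=\{Q:Q\le P/\pi\}$.

Unit $n+1$ is an independent always-selected draw. A possibly randomized set $C_n(x)$ is *valid* if
$$
\Pr\{Y_{n+1}(1)\in C_n(X_{n+1})\}\ge1-\alpha\quad\text{for every population.}
$$
As in J. H. Lee (2026), subtracting the observed $Y_{n+1}(0)$ gives a set with the same coverage for the individual treatment effect of a selected control.

Fix a measurable score $V:\mathcal Y\to\mathbb R$. If a prediction rule was fitted on separate data, $Y(d)$ may be taken to be the residual from that rule. A *loss* is a measurable function $g:\mathcal Y\to[0,1]$. We write $Qg=\int g\,dQ$ and $g_t=\mathbf 1\{V>t\}$.

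### 2.1 Profiles and the Many-Cell Design

The *type* $\theta$ of a cell $x$ is the distribution of $O$ given $X=x$. It is determined by
$$
\mu_d(B)=\theta(S=1,Y\in B\mid D=d),\qquad s_d=\mu_d(\mathcal Y).
$$
Let $\Theta$ be the set of distributions with $\theta(D=1)=\rho$ and $s_0\le s_1$. A *profile* is a probability distribution $H$ of a size and a type, $(u,\theta)\in[0,\infty)\times\Theta$. The profile of a population is the distribution of the probability and type of a random unit's cell. Size zero corresponds to the nonatomic part of $X$.

When $\int s_0\,dH>0$, let $\mathcal Q(H)$ consist of the distributions $\int\nu\,dH/\int s_0\,dH$, where $\nu=\nu_{u,\theta}$ is a kernel with $\nu\le\mu_1$ and $\nu(\mathcal Y)=s_0$. For the profile of a population, these are the outcome marginals of $\mathcal Q_{\rm full}$, and they include $Q_0$. Retaining the mass $s_0$ with the largest loss in each cell gives
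$$
\Psi(g;H):=\max_{Q\in\mathcal Q(H)}Qg=\frac{\int\psi_g\,dH}{\int s_0\,dH},
\qquad
\psi_g(\theta)=\int_0^1\min\{s_0,\mu_1(g>v)\}\,dv. \tag{1}
$$

A *$j$-fold tie* is a set of $j$ units with the same covariate value. With $0^0=1$, define
$$
M_j(H)=\int u^{j-1}\theta^{\otimes j}\,dH .
$$
For the profile of a population, $M_j(H)(A)=\Pr\{X_1=\cdots=X_j,\ (O_1,\ldots,O_j)\in A\}$.

Validity is required for all populations. Efficiency is evaluated in the following design.

**Definition 1 (Many-cell design).** Fix a distribution $G^\circ$ on $(0,\bar u]\times\Theta$ with $\int u\,dG^\circ=1$. Put $dG=u\,dG^\circ$ and suppose $\int s_0\,dG>0$. Draw $K$ independent pairs $(u_c,\theta_c)\sim G^\circ$ and give them independent uniform labels in $[0,1]$. Cell $c$ has type $\theta_c$ and probability $u_c/\sum_{c'}u_{c'}$.

Random labels express that the covariate has no structure to exploit. Equally likely cells correspond to $u\equiv1$. In this design, $p_d$, $\pi$ and $P$ denote the limiting values determined by $\bar\theta=M_1(G)$. Whenever a randomly generated distribution has no always-selected units, we replace it by a fixed population. This event has vanishing probability in every use below.

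### 2.2 A Hierarchy of Lee Ambiguity Sets

**Definition 2 (Order-$k$ ambiguity set).** Write $H\sim_kG$ if $M_j(H)=M_j(G)$ for $j\le k$ and $\int u^k\,dH<\infty$. Let
$$
\mathcal Q_k=\bigcup_{H\sim_kG}\mathcal Q(H),\qquad \mathcal Q_\infty=\mathcal Q(G).
$$
For $1\le k\le\infty$, let
$$
\Psi_k(g)=\sup_{Q\in\mathcal Q_k}Qg,\qquad t_k=\inf\{t:\Psi_k(g_t)\le\alpha\}.
$$

**Proposition 1 (Structure of the hierarchy).** For every loss $g$:

1. $\mathcal Q(P,\pi)=\mathcal Q_1\supseteq\mathcal Q_2\supseteq\cdots\supseteq\mathcal Q_\infty$.
2. $\Psi_2(g)=\Psi_1(g)$.
3. $\Psi_k(g)\downarrow\Psi_\infty(g)$ as $k\to\infty$.
4. If $u\equiv1$ and $k\ge3$, then $\Psi_k(g)-\Psi_\infty(g)\le1/(p_0k)$.

Thus $t_1=t_2$ is the $(1-\alpha\pi)$ score quantile under $P$. The second step is missing because all observed pairs could come from relatively large cells that hold a negligible share of the population. Such cells would produce too many triples, so triples can rule them out.

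## 3 Counterfactual Prediction from Ties

### 3.1 Tie-Calibrated Algorithm

Let $\mathcal B_0$ be the algebra on $\mathcal Y$ generated by $\{y>t\}$ and $\{V>t\}$ for rational $t$. Let $\mathcal E$ be the algebra on $\mathcal O$ generated by $\{D=1\}$ and $\{S=1,Y\in B\}$ for $B\in\mathcal B_0$. Both are countable and generate the Borel sets. List all rectangles with sides in $\mathcal E$ as $A_1,A_2,\ldots$, where $A_l\subseteq\mathcal O^{j_l}$ and $j_l\le l$.

**Algorithm 1 (Tie-calibrated Lee prediction).** The inputs are the data, $\alpha\in(0,1)$, $\delta\in(0,\alpha)$, and $L\le n$.

1. For each $l\le L$, put $j=j_l$. Let $T_j$ count the $j$-fold ties $i_1<\cdots<i_j$, and let $N_l$ count those with $(O_{i_1},\ldots,O_{i_j})\in A_l$.
2. Set
$$
\kappa_l=\{2^{l+1}(j+1)^j/\delta\}^{1/2},\qquad r_l=\kappa_l\{2T_j+(2\kappa_l)^{2j}\}^{1-1/(2j)}.
$$
3. Let $\widehat{\mathcal H}$ contain the profiles on $[0,1]\times\Theta$ with $\int s_0\,dH>0$ and
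$$
\Big|\tbinom n{j_l}M_{j_l}(H)(A_l)-N_l\Big|\le r_l\qquad(l\le L).
$$
4. Set $\widehat\Psi(g)=\sup_{H\in\widehat{\mathcal H}}\Psi(g;H)$, with value 1 if $\widehat{\mathcal H}$ is empty.
5. Output $\widehat C=\{y:V(y)\le\widehat t\}$, where $\widehat t=\inf\{t\in\mathbb Q:\widehat\Psi(g_t)\le\alpha-\delta\}$.

After clearing the denominator in (1), checking a value of $t$ is a moment problem that is linear in $H$. It involves $\theta$ only through a finite partition of $\mathcal O$.

**Lemma 1 (Confidence set for the profile).** For every population, $\widehat{\mathcal H}$ contains its profile with probability at least $1-\delta$.

**Theorem 1 (Finite-sample coverage).** For every population and every $n$,
$$
\Pr\{Q_0g\le\widehat\Psi(g)\text{ for all losses }g\}\ge1-\delta ,
$$
and $\widehat C$ is valid.

### 3.2 Optimality and Threshold Consistency

All limits in this subsection are taken in the many-cell design.

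**Assumption 3 (Growth of the number of cells).** $K\to\infty$ and $\log K/\log n\to\gamma\in[0,\infty)$, where $\gamma\notin\{3/2,4/3,5/4,\ldots\}$.

Define
$$
k(\gamma)=\begin{cases}1,&\gamma>3/2,\\ \lfloor\gamma/(\gamma-1)\rfloor,&1<\gamma<3/2,\\ \infty,&\gamma\le1.\end{cases}
$$
The expected number of $j$-fold ties is of order $n^j/K^{j-1}$. In the middle case, $k(\gamma)$ is the largest $j$ for which it diverges. When $\mathcal Y=[0,1]$, define also
$$
\ell_k=\inf\Big\{\int_0^1(1-g)\,dy:\ g\text{ is a loss with }\Psi_k(g)\le\alpha\Big\}.
$$
Here $g(y)$ represents the probability that a randomized set omits $y$.

**Theorem 2 (Limits for all valid procedures).** Suppose Assumptions 1–3 hold, and let $k=k(\gamma)$.

1. If $\Pr(Q_0g\le U_n)\ge1-\beta_n$ for every population, then $\Pr(U_n\le b)\le\beta_n+o(1)$ for every $b<\Psi_k(g)$.
2. If $\widetilde t_n$ is computed from the sample and $\{V\le\widetilde t_n\}$ is valid, then for every $t<t_k$,
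$$
\limsup_n\Pr(\widetilde t_n\le t)\le\alpha/\Psi_k(g_t)<1 .
$$
In particular, $\widetilde t_n$ cannot converge in probability to a value below $t_k$.
3. If $\gamma>1$ and $\mathcal Y=[0,1]$, every valid $C_n$ satisfies $\liminf_n\mathbb E\,\mathrm{Leb}\{C_n(X_{n+1})\}\ge\ell_k$.

Exact attainment at the intermediate steps uses a condition on the cell sizes.

**Condition 1.** Either

- (a) $u$ takes at most $(k-1)/2$ values under $G$; or
- (b) $\mathcal Y$ is finite and the support of $G$ has nonempty interior relative to $(0,\infty)\times\Theta$.

Equally likely cells satisfy (a) for every $k\ge3$, with no restriction on outcomes or types.

**Theorem 3 (Adaptive attainment).** Suppose Assumptions 1–3 hold, and let $k=k(\gamma)$. Run Algorithm 1 with $\delta=\alpha/\log(n+2)$ and $L\to\infty$. Let $g$ be a uniform limit of $\mathcal B_0$-simple losses.

1. If $k\in\{1,\infty\}$ or Condition 1 holds, then
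$$
\widehat\Psi(g)\overset{p}{\longrightarrow}\Psi_k(g).
$$
If, in addition, $\Psi_k(g_t)<\alpha$ for all $t>t_k$, then $\widehat t\overset{p}{\longrightarrow}t_k$.
2. In all remaining cases, $\Psi_k(g)-o_p(1)\le\widehat\Psi(g)\le\Psi_{k-1}(g)+o_p(1)$.

The additional requirement in part 1 excludes at most countably many values of $\alpha$, because $\Psi_k(g_t)$ is monotone in $t$.

**Corollary 1 (Lee bounds).** Suppose $\mathcal Y\subseteq[0,1]$, and let $g(y)=y$. Then $[1-\widehat\Psi(1-g),\widehat\Psi(g)]$ is a finite-sample $1-\delta$ confidence interval for $\mathbb E\{Y(1)\mid S(0)=1\}$. In the setting of Theorem 3(1), it converges to $[1-\Psi_k(1-g),\Psi_k(g)]$. No distribution-free interval with a fixed positive confidence level has a tighter probability limit at either endpoint.

The always-selected control mean is point identified. Subtracting it gives bounds on the average treatment effect in that stratum.

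**Corollary 2 (Shortest prediction sets).** Suppose Assumptions 1–3 hold, $\mathcal Y=[0,1]$, and $\gamma>1$. If $k=k(\gamma)$ equals 1 or Condition 1(a) holds, there is a valid randomized procedure, depending on neither $K$ nor $G$, whose expected length converges to $\ell_k$.

## 4 Analytical Examples

Both examples have equally likely cells and $\mathcal Y=[0,1]$. In the first, the covariate affects only selection.

**Proposition 2 (Prediction cutoffs).** Let $V(y)=y$ and let $\mu_1$ be the uniform distribution in every cell. Let $\mu_0$ put mass $\xi$ at zero, where $\xi$ varies across cells with mean $\pi$.

1. If $\xi\in\{0,1\}$, then $t_1=t_2=1-\alpha\pi$, and $t_k=1-\alpha$ for $k\ge3$.
2. If $\xi$ is uniform on $[0,1]$, then $t_k\downarrow t_\infty=\sqrt{1-\alpha}$, and $t_k>t_\infty$ for every finite $k$.

In part 1, the whole Lee correction is necessary for $\gamma>3/2$, and none of it is necessary below that exponent. In part 2, the optimal cutoff has infinitely many jumps as $\gamma\downarrow1$.

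**Proposition 3 (Lee bounds at every order).** Let $s_1=1$, $s_0=1/2$, and $Y(0)=0$. Within a cell, let $Y(1)$ be Bernoulli with mean $\xi=(1+\sin\phi)/2$, where the angle $\phi$ is uniform across cells. For $g(y)=y$, we have $\Psi_1(g)=\Psi_2(g)=1$ and
$$
\Psi_k(g)=\Psi_k(1-g)=1-\frac{\cot(90^\circ/J)}{2J},\qquad J=\lfloor k/2\rfloor+1,\quad k\ge3 .
$$
If instead $Y(0)=\xi$, then $\Psi_1(g)$ and $\Psi_\infty(g)$ are unchanged, but $\Psi_3(g)=\Psi_\infty(g)$.

With $Y(0)=0$, the optimal limiting intervals for the average effect are as follows.

| $\gamma$ | $k(\gamma)$ | Interval |
|---|---|---|
| $>3/2$ | 1 | $[0,\ 1]$ |
| $(4/3,\,3/2)$ | 3 | $[0.250,\ 0.750]$ |
| $(6/5,\,4/3)$ | 4, 5 | $[0.289,\ 0.711]$ |
| $(8/7,\,6/5)$ | 6, 7 | $[0.302,\ 0.698]$ |
| $\le1$ | $\infty$ | $[0.318,\ 0.682]$ |

Triples halve an interval that is otherwise uninformative. The last claim of Proposition 3 shows a further feature of the hierarchy. The values of the control outcomes enter neither $\mathcal Q(P,\pi)$ nor $\mathcal Q_{\rm full}$, yet they can change the sets in between, because they carry information about a cell's type.

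## 5 Conclusion

The two Lee ambiguity sets are the ends of a hierarchy, and the growth of the number of cells determines which member limits distribution-free inference. The conformalized Lee cutoff is asymptotically optimal among all valid cutoffs when $\gamma>3/2$, even for an analyst who sees the full data. Below that exponent it can be improved, including where no cell-specific quantity can be estimated.

Three matters remain open. The theorems exclude the boundary exponents $(k+1)/k$. Outside Condition 1, the intermediate limits are determined only to within one step. Finally, the radii in Algorithm 1 were chosen for a short proof. They are very conservative at moderate sample sizes, and we have not evaluated the procedure numerically.

## 6 Appendix

### 6.1 Auxiliary Results

**Lemma 2 (Stability of the moment problem).** Let $k<\infty$ and let $g$ be a $\mathcal B_0$-simple loss. Suppose each profile $H_n$ has bounded sizes, and $M_{j_l}(H_n)(A_l)\to M_{j_l}(G)(A_l)$ whenever $j_l\le k$. If $k=1$ or Condition 1 holds, then $\limsup_n\Psi(g;H_n)\le\Psi_k(g)$. For every $k\ge2$, the upper limit is at most $\Psi_{k-1}(g)$.

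**Lemma 3 (Indistinguishable populations).** Let $k<\infty$, $n^{k+1}/K^k\to0$, and $Q\in\mathcal Q_k$. Let $\mathbb P_n$ be the distribution of the sample in the many-cell design. There are random populations, with target distributions $Q_{0,n}$, such that:

- (a) $Q_{0,n}g\to Qg$ in probability for every loss $g$;
- (b) the joint distribution of their sample and $(X_{n+1},Y_{n+1}(1))$ is within $o(1)$ of $\mathbb P_n\otimes\mathrm{Unif}[0,1]\otimes Q$ in total variation.

### 6.2 Proofs

**Proof of Proposition 1.**

*Part 1.* The inclusions between successive sets follow from Definition 2, and $G\sim_kG$ for every $k$. If $H\sim_1G$ and $Q\in\mathcal Q(H)$, then $p_0Q\le\int\mu_1\,dH=p_1P$. Conversely, any $Q\le P/\pi$ arises from the point mass at $(0,\bar\theta)$ with $\nu=p_0Q$.

*Part 2.* Let $H$ put mass $1-\eta$ at $(0,\bar\theta)$ and mass $\eta$ on the distribution of $(u/\eta,\theta)$ under $G$. Then $H\sim_2G$ and $\Psi(g;H)=(1-\eta)\Psi_1(g)+\eta\Psi_\infty(g)$. Let $\eta\downarrow0$.

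*Part 3.* Put $z_v=s_0-\mu_1(g>v)\in[-1,1]$. This is the integral of a bounded function against $\theta$, and
$$
\psi_g=s_0-\tfrac12\int_0^1(z_v+|z_v|)\,dv. \tag{2}
$$
Take any $H_k\sim_kG$. The moment $\int u^a(uz_v)^b\,dH_k$ is determined by $M_{a+b+1}(H_k)$, so it equals its value under $G$ once $k>a+b$. Under $G$, the pair $(u,uz_v)$ is bounded. The method of moments therefore gives convergence in distribution of this pair. Since $u>0$ under $G$, $z_v$ also converges in distribution. Dominated convergence in (2) gives $\Psi(g;H_k)\to\Psi_\infty(g)$. Choose $H_k$ within $1/k$ of the supremum.

*Part 4.* If $H\sim_kG$ and $k\ge3$, then $\int(u-1)^2\,dH=0$. Hence $z_v$ has the same first $k$ moments under $H$ and $G$. In the Chebyshev series of $|z|$, odd coefficients vanish and the coefficient of degree $2i\ge2$ has absolute value at most $2/(4i^2-1)$. Truncation at degree $k$ thus has uniform error at most $1/k$. It follows that $|\int|z_v|\,d(H-G)|\le2/k$, and (2) gives the claim. ∎

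**Proof of Lemma 1.** Fix $l$ and write $j=j_l$. Let $\tau_j=\Pr(X_1=\cdots=X_j)$ and $m=\mathbb ET_j=\binom nj\tau_j$. For $j\ge2$, every atom of $X$ has mass at most $\tau_j^{1/j}$, so $\tau_{j+a}\le\tau_j^{1+a/j}$. Also, $\binom nj\ge(n/j)^j$ gives $n\tau_j^{1/j}\le jm^{1/j}$.

Indicators for disjoint index sets are independent. Two overlapping sets are both ties only if their union is a tie. Therefore
$$
\operatorname{Var}N_l\le\binom nj\sum_{a=0}^{j-1}\binom ja n^a\tau_{j+a}
\le m\sum_{a=0}^{j-1}\binom ja(jm^{1/j})^a
\le(j+1)^j(1\vee m)^{2-1/j}.
$$
The same bound holds for $T_j$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$, for all $l\le L$,
$$
|N_l-\mathbb EN_l|\vee|T_j-m|\le\kappa_l(1\vee m)^{1-1/(2j)} .
$$
On this event, $m>(2\kappa_l)^{2j}$ implies $T_j\ge m/2$. Hence $1\vee m\le2T_j+(2\kappa_l)^{2j}$ in every case, and $|N_l-\mathbb EN_l|\le r_l$. Finally, $\mathbb EN_l=\binom njM_j(H)(A_l)$ for the true profile $H$. ∎

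**Proof of Theorem 1.** On the event of Lemma 1, (1) gives $Q_0g\le\widehat\Psi(g)$ for all $g$. Letting rational $t$ decrease to $\widehat t$ gives $Q_0(V>\widehat t)\le\alpha-\delta$, which is trivial if $\widehat t=\infty$. The complementary event adds at most $\delta$ to the miscoverage probability. The outputs are measurable because they depend on finitely many integer counts. ∎

**Proof of Lemma 2.** The denominator in (1) converges to $p_0$. The function $\psi_g$ is concave, and it depends continuously on finitely many values $\theta(E)$ with $E\in\mathcal E$. For $k=1$, Jensen's inequality gives
$$
\int\psi_g\,dH_n\le\psi_g(M_1(H_n))\to\psi_g(\bar\theta)=p_0\Psi_1(g).
$$

*General bound.* Let $k\ge2$. Embed $\mathcal O$ in the compact space $\Omega=\{0,1\}^{\mathcal E}$ through the indicators of the sets in $\mathcal E$. An injective Borel map between standard Borel spaces is a Borel isomorphism onto a Borel set (Kechris, 1995, Section 15.A). The preimages of the clopen subsets of $\Omega$ are exactly the members of $\mathcal E$.

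Since $\int u\,dH_n$ is bounded, the $H_n$ are tight on $[0,\infty)\times\mathcal P(\Omega)$, where $\mathcal P(\Omega)$ is the compact space of probability measures on $\Omega$. Pass to a subsequence that attains the upper limit and converges weakly to some $H$.

The measure $\int\theta\,dH$ agrees with $\bar\theta$ on clopen sets, so the two are equal. Thus $H$-almost every $\theta$ is carried by $\mathcal O$. The restrictions defining $\Theta$ are closed, so $H$ is a profile. Moreover, $\int\psi_g\,dH_n\to\int\psi_g\,dH$.

Boundedness of $\int u^{k-1}\,dH_n$ makes the lower powers of $u$ uniformly integrable and gives $\int u^{k-1}\,dH<\infty$. Hence $M_j(H)=M_j(G)$ for $j<k$, first on rectangles and then on all Borel sets. So $H\sim_{k-1}G$, which proves the general bound.

*Condition 1(a).* Let $u_1,\ldots,u_q$ be the possible sizes and put
$$
f(u)=(1+u)^{k-1-2q}\prod_{i\le q}(u-u_i)^2 .
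$$
This polynomial is nonnegative for $u\ge0$ and has degree $k-1$, so $\int f\,dH_n\to\int f\,dG=0$. For some $R$, $u^{k-1}\le2f(u)$ on $\{u>R\}$. Thus $\int_{u>R}u^{k-1}\,dH_n\to0$. The limit $H$ then has bounded sizes and also matches $M_k$. Hence $H\sim_kG$.

*Condition 1(b).* Let $\mathcal L$ be the finite-dimensional span of the polynomials $u^{j-1}\theta^{\otimes j}(A)$, $j\le k$, on the convex set $[0,\infty)\times\Theta$. No nonzero member vanishes on the support of $G$, so the $L^2(G)$ inner product is nondegenerate on $\mathcal L$. Fix $\eta\in(0,1)$. There are $h_n\in\mathcal L$ with
$$
\int fh_n\,dG=\frac{1-\eta}{\eta}\int f\,d(G-H_n)\qquad(f\in\mathcal L),
$$
and $h_n\to0$ uniformly on the bounded support of $G$. For large $n$, $H_n'=(1-\eta)H_n+\eta(1+h_n)G$ is therefore a profile with $H_n'\sim_kG$. This gives $(1-\eta)\int\psi_g\,dH_n\le p_0\Psi_k(g)$. Take the upper limit and let $\eta\downarrow0$. ∎

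**Proof of Lemma 3.** Write $Q=p_0^{-1}\int\nu\,dH$ with $H\sim_kG$, and put $\epsilon=2n/K$. Then $K\epsilon^{k+1}\to0$ and $\epsilon\to0$. We use the marking theorem and the Mecke equation for Poisson processes (Last and Penrose, 2017, Chapters 4–5).

*Step 1: Construction.* Let $\Pi$ be a Poisson process of cells $(x,u,\theta)$ with intensity $K\,dx\,u^{-1}H(du,d\theta)$ on $\{u>0\}$. Define
$$
\Xi=\frac1K\sum_{(x,u,\theta)\in\Pi}u\,\delta_{(x,u,\theta)}+dx\otimes H|_{\{u=0\}} .
$$
For $|f|\le1$, $\Xi f$ has mean $\int f\,dx\,dH$ and variance at most $K^{-1}\int u\,dH$.

Draw a unit's $(X,u,\theta)$ from $\Xi$, normalized to have mass one. With probability $s_0$, make the unit always-selected, with independent $Y(0)\sim\mu_0/s_0$ and $Y(1)\sim\nu/s_0$. With probability $s_1-s_0$, make it selected only under treatment, with $Y(1)\sim(\mu_1-\nu)/(s_1-s_0)$. Otherwise make it never-selected. Set the remaining outcomes arbitrarily. This is the completion used in the sharpness proofs of J. H. Lee (2026).

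Selection is monotone, and $O$ has conditional distribution $\theta$. Moreover, $Q_{0,n}g=\Xi(\nu g)/\Xi s_0\to Qg$ in probability. This proves (a).

*Step 2: Poisson sampling.* Given $\Xi$, generate units with Poisson intensity $2n\Xi$. With probability tending to one there are at least $n$ of them. Selecting $n$ in random order then gives an independent sample from the population.

Group all generated units by label, and call the resulting data $\mathcal S$. By the marking theorem, the nonempty groups form a Poisson process. Groups of $j$ units have intensity $dx\otimes\Lambda_j^H$, where
$$
\Lambda_j^H=\frac{K\epsilon^j}{j!}\int e^{-\epsilon u}u^{j-1}\theta^{\otimes j}\,dH .
$$
The part of $H$ at $u=0$ contributes the singletons from the nonatomic part of $\Xi$.

*Step 3: Comparison with the design.* For $j\le k$, expand $e^{-\epsilon u}$ to degree $k-j$. The polynomial terms involve only marginals of $M_j,\ldots,M_k$, which agree under $H$ and $G$. The remainder is at most $(\epsilon u)^{k+1-j}/(k+1-j)!$ in absolute value. For $j>k$, use $\Pr\{\mathrm{Poi}(\lambda)>k\}\le\lambda^{k+1}/(k+1)!$. Together these give
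$$
\sum_{j\ge1}\|\Lambda_j^H-\Lambda_j^G\|\le2K\epsilon^{k+1}\int u^k\,d(H+G)\to0 ,
$$
where $\|\cdot\|$ is the total variation norm. Coupling through the common part of the intensities shows that the two Poisson processes are within $o(1)$.

In the many-cell design, give cell $c$ a $\mathrm{Poi}(\epsilon u_c)$ number of units. The number of nonempty groups is $\mathrm{Bin}(K,q)$ for some $q\le\epsilon$. Given that number, the groups are independent, with distribution proportional to $dx\otimes\sum_j\Lambda_j^G$, a measure of mass $Kq$. The distributions $\mathrm{Bin}(K,q)$ and $\mathrm{Poi}(Kq)$ are within $q$ in total variation (Barbour and Hall, 1984). The grouped data in the two models are therefore within $o(1)$, and so are the samples of size $n$.

*Step 4: The test unit.* For a $[0,1]$-valued function $f$,
$$
\mathbb Ef\big(\mathcal S,X_{n+1},Y_{n+1}(1)\big)
=\mathbb E\Big[\frac1{\Xi s_0}\iint f(\mathcal S,x,y)\,\nu(dy)\,d\Xi\Big]+o(1),
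$$
where the error accounts for the event $\Xi s_0=0$. Replacing $\Xi s_0$ by $p_0$ changes this by at most $\mathbb E|1-\Xi s_0/p_0|=o(1)$.

The Mecke equation replaces $d\Xi$ by $dx\,dH$ and adds to $\mathcal S$ an independent group of $\mathrm{Poi}(\epsilon u)$ units at $x$. This group is nonempty with probability at most $\epsilon u$, so removing it costs at most $\epsilon\int u\,dH/p_0$. What remains is $\iint\mathbb Ef(\mathcal S,x,y)\,dx\,Q(dy)$. All errors are uniform in $f$. With Step 3, this proves (b). ∎

**Proof of Theorem 2.** If $1<\gamma<3/2$, Lemma 3 applies at order $k$. If $\gamma>3/2$, it applies at order 2, which suffices because $\Psi_2=\Psi_1$. If $\gamma\le1$, complete each cell of the design as in Step 1 of Lemma 3, using the kernel of any $Q\in\mathcal Q_\infty$. This leaves the sample distribution unchanged, and (a) follows from the law of large numbers. Write $\Pr'$ and $\mathbb E'$ for the resulting alternatives. Guarantees that hold for every population also hold under $\Pr'$.

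*Part 1.* Choose $Q$ with $Qg>b$. Then
$$
{\Pr}'(U_n\le b)\le\beta_n+{\Pr}'(Q_{0,n}g\le b)=\beta_n+o(1).
$$
The same bound holds in the design, since the sample distributions are within $o(1)$.

*Part 2.* Validity gives
$$
\alpha\ge\mathbb E'[\mathbf 1\{\widetilde t_n\le t\}\,Q_{0,n}g_t]=Qg_t\,\Pr(\widetilde t_n\le t)+o(1).
$$
Take the upper limit and then the supremum over $Q$.

*Part 3.* In the design, the test unit's cell is absent from the sample with probability tending to one, because $n/K\to0$. On that event, its label is uniform and independent of the sample. For an independent uniform $X^*$, put $h_n(y)=\Pr\{y\notin C_n(X^*)\}$. The expected length is then $\int(1-h_n)\,dy+o(1)$.

Pass to a subsequence attaining the lower limit, along which $h_n$ converges weakly in $L^2(P+\mathrm{Leb})$ to a loss $h$. Lemma 3(b) and validity give $\limsup_nQh_n\le\alpha$ for each $Q$ to which the lemma applies. Since $Q\le P/\pi$, we obtain $Qh\le\alpha$. Thus $\Psi_k(h)\le\alpha$, and the lower limit is at least $\ell_k$. ∎

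**Proof of Theorem 3.** Theorem 1 and Theorem 2(1), with $\beta_n=\delta\to0$, give $\widehat\Psi(g)\ge\Psi_k(g)-o_p(1)$. For the upper bounds it suffices to consider simple $g$, since all the functionals are 1-Lipschitz in the uniform norm.

Fix $l$ with $j=j_l\le k$, and let $H_n^*$ be the profile of the realized population. By the law of large numbers,
$$
K^{j-1}M_j(H_n^*)(A_l)=\frac{K^{-1}\sum_cu_c^j\,\theta_c^{\otimes j}(A_l)}{(K^{-1}\sum_cu_c)^j}\overset p\longrightarrow M_j(G)(A_l).
$$
The quantity $B_n=\binom njK^{1-j}$ grows at least as fast as a positive power of $n$. Markov's inequality, conditional on the population, gives $T_j=O_p(B_n)$. Since $\kappa_l^2=O(\log n)$, it follows that $r_l=o_p(B_n)$.

When $H_n^*\in\widehat{\mathcal H}$, the values of $K^{j-1}M_j(H)(A_l)$ over $H\in\widehat{\mathcal H}$ lie within $2r_l/B_n$ of the value at $H_n^*$. By Lemma 1,
$$
\sup_{H\in\widehat{\mathcal H}}\big|K^{j-1}M_j(H)(A_l)-M_j(G)(A_l)\big|\overset p\longrightarrow0. \tag{3}
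$$

Multiplying all sizes by $K$ multiplies $M_j$ by $K^{j-1}$ and leaves $\Psi(g;H)$ unchanged. Fix $\eta>0$. By Lemma 2, there are finitely many rectangles and a positive tolerance such that any profile with bounded sizes matching $G$ on them, within that tolerance, satisfies the relevant bound up to $\eta$. Otherwise a sequence of counterexamples would contradict the lemma. Now (3) proves the upper bounds for finite $k$. For $k=\infty$, it gives $\widehat\Psi(g)\le\Psi_j(g)+o_p(1)$ for every finite $j$, and Proposition 1(3) applies.

Finally, take rational $t'<t_k<t''$. With probability tending to one, $\widehat\Psi(g_{t'})>\alpha$ and $\widehat\Psi(g_{t''})\le\alpha-\delta$. Monotonicity then gives $t'\le\widehat t\le t''$. ∎

**Proof of Corollary 1.** Both $g$ and $1-g$ are uniform limits of $\mathcal B_0$-simple losses. Apply Theorems 1, 2(1) and 3(1) to each. ∎

**Proof of Corollary 2.** List the rational-valued $\mathcal B_0$-simple losses, and tune Algorithm 1 as in Theorem 3. Among the first $n$ losses, choose $\widehat g$ to minimize $\int(1-g)\,dy$ subject to $\widehat\Psi(g)\le\alpha-\delta$. Take $\widehat g=0$ if none qualifies. Output $\{y:\widehat g(y)\le W\}$, where $W$ is an independent uniform variable. Its miscoverage probability is $\mathbb E[Q_0\widehat g]$, which is at most $\alpha$ by Theorem 1.

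If $\Psi_k(g)\le\alpha$, then $\Psi_k((1-\eta)g)<\alpha$ for $\eta\in(0,1)$. Also, $|\Psi_k(g)-\Psi_k(g')|\le P|g-g'|/\pi$. The list is dense among losses in $L^1(P+\mathrm{Leb})$. It therefore contains a loss with $\Psi_k<\alpha$ and length arbitrarily close to $\ell_k$. By Theorem 3, that loss qualifies with probability tending to one. Theorem 2(3) supplies the matching lower bound. ∎

**Proof of Proposition 2.** The value of $t_1=t_2$ follows from Proposition 1. If $H\sim_3G$, then $u=1$ almost surely, and second moments force $\mu_1(V>t)=1-t$. Hence $\Psi(g_t;H)=\pi^{-1}\int\min\{s_0,1-t\}\,dH$ for $t\in[0,1]$. In part 1, $\int s_0(1-s_0)\,dH=0$, so this equals $1-t$.

In part 2, $\Psi_\infty(g_t)=1-t^2$. Proposition 1(3) then gives $t_k\downarrow\sqrt{1-\alpha}$. Let $h$ be the residual from the $L^2[0,1]$ projection of $\xi\mapsto\min\{\xi,1-t_\infty\}$ on polynomials of degree at most $k$. It is bounded and nonzero. For small $\eta>0$, the profile $H=(1+\eta h)G$ satisfies $H\sim_kG$ and
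$$
\Psi(g_{t_\infty};H)=\alpha+2\eta\int_0^1h^2\,d\xi>\alpha .
$$
Continuity in $t$ gives $t_k>t_\infty$. ∎

**Proof of Proposition 3.** We have $\Psi_1(g)=\psi_g(\bar\theta)/p_0=1$. Let $k\ge3$. Matching forces $u=1$, $s_1=1$, $s_0=1/2$, and the stated outcome supports. The remaining constraints say that $z=2\mu_1(\{1\})-1\in[-1,1]$ has the first $k$ moments of $\sin\phi$. By (1), $\Psi(g;H)=\Psi(1-g;H)=1-\frac12\int|z|\,dH$. It remains to minimize $\int|z|\,dH$.

Let $\phi$ be uniform on the $2J$ multiples of $180^\circ/J$ around the circle. This distribution integrates trigonometric polynomials of degree at most $2J-1\ge k$ exactly. It is therefore feasible, and it gives $\mathbb E|z|=J^{-1}\cot(90^\circ/J)$.

For optimality we use the classical Markov–Krein argument (Karlin and Studden, 1966). Interpolate $f(w)=\sqrt w$ at the support points $w_i$ of $z^2$, matching first derivatives at those in $(0,1)$. These are $J$ conditions, so the interpolant $p$ has degree at most $J-1$. The remainder formula gives, for some $\zeta\in(0,1)$,
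$$
f(w)-p(w)=\frac{f^{(J)}(\zeta)}{J!}\,w\,(w-1)^{\mathbf 1\{J\text{ even}\}}\prod_{0<w_i<1}(w-w_i)^2 .
$$
This is nonnegative on $[0,1]$, because $f^{(J)}$ has sign $(-1)^{J-1}$. Thus $p(z^2)\le|z|$, with equality on the proposed support. Since $p(z^2)$ has degree at most $k$, every feasible profile gives it the same integral. This proves optimality.

Now let $Y(0)=\xi$ and $H\sim_3G$. Again $u=1$, $s_1=1$ and $s_0=1/2$. Matching $M_2$ forces $\mu_0\otimes\mu_0$ onto the diagonal, so $\mu_0$ is concentrated at a single point $y$. The linear functional $\mu_1(\{1\})-2\int y'\,\mu_0(dy')$ has second moment zero, so $\mu_1(\{1\})=y$. Finally, $M_1$ determines the distribution of $y$. Hence $H=G$. ∎
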